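# How Much Is a Missed Word Worth? Asymptotically Tight Bounds for The Chameleon Game with Erasures and Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

In The Chameleon, $N-1$ players who share one of $K$ secret words try to identify an uninformed player without disclosing the word. Karabag, Sobotka, and Topcu gave a strategy that wins with probability about $\ln N/N$ when $K$ is a large multiple of $N$. We ask how far this can be improved when each player misses each response independently with probability $\varepsilon\le1/2$. We assume that ballots are secret and that ties are settled by lottery.

Let $N,K\to\infty$ with $\ln K=o(N)$. With an unrestricted vocabulary, the optimal winning probability is asymptotic to $\ln K/N+\mu$, where $\mu$ is the probability that the chameleon misses a response before its turn. Thus one missed response per player, on average, raises it from $o(1)$ to $1/e$. With a vocabulary of $M$ responses, it is asymptotic to $\ln K/N+1-M^{-\varepsilon}$, provided that $\varepsilon N\to\infty$ and $\ln M\gg(\ln N)^3$. History-independent strategies reach only about $\ln K/((1-\varepsilon)N)$. For fixed $K\ge3$ and an unrestricted vocabulary, the largest possible limit, $1-2/K$, is attained exactly when $\varepsilon N\to\infty$.

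## 1 Introduction

Agents in a large conversation rarely have identical records of it, since messages are dropped or overlooked. This looks like an obstacle for a team that must recognize its members while keeping a secret. We show that it can be the team's main resource, even when the adversary listens exactly as well as everyone else.

Karabag, Sobotka, and Topcu [1] use The Chameleon to study information control by language-model agents. Their strongest strategy, $\pi^{amb}$, has each player discard $l$ of $K=l(N+1)$ candidate words. It wins with probability at least
$$\frac{\ln(N+1)+0.4}{N}\cdot\frac{l-1}{l}.\tag{1}$$
Their upper bounds concern only stationary strategies, and every player in their model hears every response.

We let each player miss each response with probability $\varepsilon\in[0,1/2]$, and we settle ties by lottery. Our contributions are as follows. The first three assume $N,K\to\infty$ and $\ln K=o(N)$.

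- For an unrestricted vocabulary, we determine the value up to a factor $1+o(1)$. When $l\to\infty$ and $\ln l=o(\ln N)$, the guarantee (1) is asymptotic to the value if and only if $\varepsilon=o(\ln N/N^2)$. At $\varepsilon=1/N$, the value tends to $1/e$.
- We bound every strategy that uses $M$ possible responses, and we match this bound when $\varepsilon N\to\infty$ and $\ln M\gg(\ln N)^3$. In this range, missed responses are worth $1-M^{-\varepsilon}$.
- We show that history-independent strategies gain only a factor $1/(1-\varepsilon)$ from missed responses.
- For fixed $K\ge3$ and an unrestricted vocabulary, we show that the value tends to $0$ if $\varepsilon N\to0$, and to $1-2/K$ if and only if $\varepsilon N\to\infty$.

## 2 Related Work

***The Chameleon and language models:*** The mathematical model and the bound (1) are from [1]. Later work uses the game or its variants to evaluate language models empirically [2, 3]. We know of no earlier analysis with missed responses. Our default ballot, a vote for the next seat, is the cyclic rule that Knight [4] studies for The Traitors.

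***Authentication:*** Over a noiseless channel, proving knowledge of a key consumes it [5, 6]. Our imitation lemma adapts Maurer's hypothesis-testing argument [6] to a plurality vote, and the term $\ln K/N$ reflects this classical phenomenon. The closest work on the benefit of noise is by Lai, El Gamal, and Poor [7]. They show that a key can be reused for authentication, using long codewords and a designated receiver with a channel advantage. In our game, all channels are identical, any listener may be the adversary, and each player speaks once.

***Keys from noise:*** That independent noise can create secrecy without a channel advantage is due to Maurer [8]. Combining commonly received packets into keys is standard for erasure channels with public feedback [9]. We use both ideas, together with a Fourier form of the leftover hash lemma [10]. Our contribution is to find the value of the game, with matching converses and no reliable feedback. This includes the regime in which the adversary misses only a bounded number of responses.

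## 3 The Chameleon Game with Missed Responses

### 3.1 Rules and Notation

***Identities and secret word:*** There are $N\ge3$ players, seated in speaking order. The chameleon's seat $c$ and the secret word $w\in\{0,\dots,K-1\}$ are independent and uniform. Every player knows its own role. Only the non-chameleons learn $w$.

***Responses:*** Player $i$ gives one response $r_i$ from a set $R$ with $|R|\le M$. We write $M=\infty$ when the strategy may use any finite set.

***Misses:*** For each ordered pair $i\ne j$, player $j$ misses $r_i$ with probability $\varepsilon$, independently of everything else. It then sees a blank at position $i$. Nobody else is notified, and the response is not delivered later.

***Voting and second chance:*** Each player casts a secret ballot. A uniformly random player among those with the most votes is accused. An accused chameleon guesses $w$ from what it heard. The non-chameleons win if the chameleon is accused and guesses incorrectly.

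***Strategies and value:*** As in [1], the non-chameleons agree on a strategy in advance, and the chameleon knows it. All coins are private. Let $V(N,K,\varepsilon,M)$ be the supremum of the winning probabilities that the non-chameleons can guarantee. A strategy is *history-independent* if each response depends only on $w$, the speaker's seat, and its coins. Ballots remain unrestricted. This class contains the stationary strategies of [1], and $V^{ind}(N,K,\varepsilon)$ denotes its value for $M=\infty$.

The probability that the chameleon misses a response before its turn is
$$\mu=\mu(N,\varepsilon)=1-\frac1N\sum_{i=1}^N(1-\varepsilon)^{i-1}.$$
We write $f\sim g$ when $f/g\to1$.

**Remark 1.** In [1], a randomly chosen player breaks ties. Our achievability results and the bound (2) below hold under either rule. The other upper bounds are proved for the lottery. Under the rule of [1], they still apply to strategies that never produce ties, such as $\pi^{amb}$.

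### 3.2 Why Can Missed Responses Help?

A chameleon that hears everything lacks only the $\ln K$ nats of the secret word. Each response that it could not have imitated teaches it some of them, so few players can be tested.

Now suppose that responses carry random pads, and that later speakers mask their messages with the pads they heard. A single miss can then make much of the later conversation unreadable, and the same part of $w$ can test many players. The difficulty is that the non-chameleons miss responses too, and the chameleon can lie about what it missed.

## 4 Theoretical Analysis of the Value

The following theorems summarize the analysis. All proofs are in the appendix.

**Theorem 1.** *In the game of Section 3.1, let $N,K\to\infty$ with $\ln K=o(N)$, and let $\varepsilon=\varepsilon(N)\in[0,1/2]$.*

*(a)* $V(N,K,\varepsilon,\infty)\sim\dfrac{\ln K}{N}+\mu.$

*(b) If $\varepsilon N\to\infty$ and $\ln M/(\ln N)^3\to\infty$, then* $V(N,K,\varepsilon,M)\sim\dfrac{\ln K}{N}+1-M^{-\varepsilon}.$

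*(c)* $V^{ind}(N,K,\varepsilon)\sim\dfrac{\ln K}{(1-\varepsilon)N}.$

**Theorem 2.** *In the same game, fix $K\ge3$ and let $N\to\infty$ with $\varepsilon=\varepsilon(N)\in[0,1/2]$. Then $V(N,K,\varepsilon,\infty)\to1-2/K$ if and only if $\varepsilon N\to\infty$. If $\varepsilon N\to0$, the value tends to $0$.*

### 4.1 Converse Results

The bounds in this subsection hold for all $N\ge3$, $K\ge2$, and $0\le\varepsilon<1$. Define
$$\Gamma(z)=\left(\sqrt{1-e^{-z}}+\sqrt{2/N}\right)^2 .$$

The chameleon has two natural tactics. It can *pretend* that a random word is the secret. It can also *imitate*, by sampling a non-chameleon's response conditionally on what it has heard.

**Proposition 1.** *With an unrestricted vocabulary,*
$$V(N,K,\varepsilon,\infty)\le1-\frac2K+\frac1{NK},\tag{2}$$
$$V(N,K,\varepsilon,\infty)\le\mu\left(1-\frac2K\right)+\frac1{NK}+\Gamma\!\left(\frac{\ln K}{N}\right).\tag{3}$$

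With a finite vocabulary, each missed response hides at most $\ln M$ nats from the chameleon.

**Proposition 2.** $V(N,K,\varepsilon,M)\le\Gamma\!\left(\dfrac{\ln K}{N}+\varepsilon\ln M\right).$

This hidden randomness is of little use unless later responses depend on it.

**Proposition 3.** $V^{ind}(N,K,\varepsilon)\le\Gamma\!\left(\dfrac{\ln K}{(1-\varepsilon)N}\right).$

### 4.2 Achievability Results

Our strategies consist of *checks*. A check prescribes a message for each seat and says when a listener *objects* to it. Every element of $R$ is read as a message of the prescribed format through a fixed surjection. A player who cannot follow its instructions sends an arbitrary message.

A non-chameleon votes for the first player to whom it objects. If there is none, it votes for the next seat, cyclically. Suppose that three players object to the chameleon and nobody objects to a non-chameleon. Then the chameleon has at least three votes and everyone else has at most two, so the chameleon is accused.

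***The judge check:*** Suppose that $\gamma=\varepsilon N\to\infty$, and set
$$\lambda=(\ln\gamma)^2,\qquad n=\lceil\lambda/\varepsilon\rceil,\qquad \ell=\lceil24\ln N\rceil .$$
Divide the seats into consecutive *windows* of $n$ seats, leaving fewer than $n$ seats over. Fix an integer $q\ge3$.

- Each player $i$ in the first window announces independent uniform pads $p_{ij}\in\mathbb Z_K$, one for every seat $j$.
- The next $\ell$ players are *judges*. Each announces which seats of the first window it missed.
- Each later player $j$ names $q$ distinct judges that it heard. It announces the set $S_j$ of first-window seats heard by itself and by all these judges, together with $y_j=w+\sum_{i\in S_j}p_{ij}$.
- A named judge who hears $j$ objects if it missed a seat in $S_j$ or if the equation fails.

**Proposition 4.** *If $\varepsilon\le1/2$ and $\varepsilon N\to\infty$, then $V(N,K,\varepsilon,\infty)\ge1-2/K-o(1)$, uniformly in $K\ge2$.*

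For the remaining checks, assume the hypotheses of Theorem 1. Fix a small $\delta>0$ and a prime $Q$, and let $k=\lfloor(1-\delta)\log_QK\rfloor$. Let $K'$ be the largest multiple of $Q^{k+Q+1}$ not exceeding $K$. The players give up if $w\ge K'$. Otherwise they write
$$w=(a,b_0,b_1,\dots,b_Q,w^\circ),\qquad a\in\mathbb F_Q^k,\quad b_t\in\mathbb F_Q,$$
with independent uniform coordinates.

The coordinate $w^\circ$ is never used, and its number of possible values tends to infinity. Since also $K'/K\to1$, giving up and the second chance together cost a factor $1-o(1)$. It therefore suffices to bound the probability of accusing the chameleon, given $w<K'$.

***The open check:*** Let
$$L=\left\lfloor\frac{(1-\delta)^2(Q-1)k\ln Q}{1-\varepsilon}\right\rfloor=o(N).$$
Each player $j\le L$ has a public vector $u_j\in\mathbb F_Q^k$. It announces $y_j=b_0+\langle u_j,a\rangle+\xi_j$, with $\xi_j$ uniform on $\{0,\dots,Q-2\}$. Any listener objects if the implied value of $\xi_j$ is $Q-1$. As in $\pi^{amb}$, each response rules out a small fraction of the words, but here the responses are history-independent.

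**Proposition 5.** *For every $\eta>0$, the constants can be chosen so that the open check, with constant responses in the other seats, wins with probability at least $(1-\eta-o(1))\ln K/((1-\varepsilon)N)$.*

The last $N-L$ players can instead run one of the next two checks among themselves. In describing these checks, we renumber those players and write $N$ for their number.

***The digit check:*** Put seat $j$ in block $\beta(j)=\lceil Qj/N\rceil$.

- Each player $i$ announces independent uniform pads $p_{ij}\in\mathbb F_Q$ for all $j>i$.
- Each player $j$ also announces the set $S_j$ of earlier seats it heard, and $y_j=b_{\beta(j)}+\sum_{i\in S_j}p_{ij}$.
- A player who heard every response objects to any response whose equation fails.

**Proposition 6.** *Suppose that $\varepsilon N$ is bounded. For every $\eta>0$, the constants can be chosen so that the open and digit checks together win with probability at least $(1-\eta-o(1))(\ln K/N+\mu)$.*

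***The window check:*** To match Proposition 2, nearly every nat that the chameleon misses must be used. Take $n,\ell,q$ and the windows as in the judge check. Fix an integer $1\le h<Q$, and put $\theta=h/Q$, $\rho=\varepsilon\ln M$, and
$$d=\lfloor(1-\delta)\log_QM\rfloor,\qquad n'=\min\left\{n-\ell,\ \left\lfloor\frac{(1-\delta)^4(1-\varepsilon)^{q+1}n\rho}{\ln(1/\theta)}\right\rfloor\right\}.$$

- Every player $i$ announces one uniform pad $p_i\in\mathbb F_Q^d$.
- In each window after the first, the first $\ell$ players are judges. They list the seats of the previous window that they missed.
- The next $n'$ players are *tested*. A tested player $j$ names $q$ distinct judges of its window that it heard. Let $S_j$ be the seats of the previous window heard by $j$ and by all these judges. Player $j$ lists the other seats of the previous window and announces
$$y_j=b_1+\xi_j+\sum_{i\in S_j}\langle u_{ij},p_i\rangle .$$
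Here the vectors $u_{ij}$ are public, and $\xi_j$ is uniform on $\{0,\dots,h-1\}$.
- A named judge who hears $j$ objects if it missed a seat in $S_j$ or if the implied $\xi_j$ lies outside $\{0,\dots,h-1\}$.

Lists are limited to $12(q+1)(\ln N)^2$ entries. Each seat therefore has at most $Q^{d+1}e^{O((\ln N)^3)}$ possible messages. Under the hypotheses of Theorem 1(b), this is at most $M$ for large $N$.

**Proposition 7.** *Assume the hypotheses of Theorem 1(b), and suppose that $\varepsilon\ln M$ converges in $[0,\infty]$. For every $\eta>0$, the constants can be chosen so that the open and window checks together win with probability at least $(1-\eta-o(1))(\ln K/N+1-M^{-\varepsilon})$.*

## 5 Discussion

***Four regimes:*** Under its hypotheses, Theorem 1(a) gives the following values for an unrestricted vocabulary.

| Miss probability | Asymptotic value |
|---|---|
| $\varepsilon\ll\ln K/N^2$ | $\ln K/N$ |
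| $\ln K/N^2\ll\varepsilon\ll1/N$ | $\varepsilon N/2$ |
| $\varepsilon=\gamma/N$ with $\gamma>0$ fixed | $1-(1-e^{-\gamma})/\gamma$ |
| $1/N\ll\varepsilon\le1/2$ | $1$ |

The perfect-hearing value thus stops being accurate once about $\ln K$ of the roughly $N^2$ deliveries fail.

***Response length:*** The gain requires long responses when misses are rare. By Proposition 2, if $\ln K=o(N)$, a winning probability bounded away from zero requires $\Omega(1/\varepsilon)$ bits per response.

***Limitations:*** Our strategies use coded responses and large groups, so they do not predict the four-player experiments of [1]. We do not determine the value for short vocabularies, such as constant $M$ with constant $\varepsilon>0$. We also leave open the limit for fixed $K\ge3$ at $\varepsilon=\gamma/N$.

## 6 Conclusions

With lottery ties, $l\to\infty$, and $\ln l=o(\ln N)$, the elimination strategy of [1] is asymptotically optimal when everyone hears everything. This optimality is fragile. Once players occasionally miss responses, history-dependent strategies with long responses can turn what the chameleon missed into additional secret information. Theorems 1 and 2 give the exact asymptotic worth of that information in the ranges they cover.

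## Appendix: Proofs

### A.1 Converse Results

For a ballot profile $v$, let $s_i(v)$ be the probability that $i$ is accused after its ballot is replaced by a vote for the next seat.

**Lemma 1.** *For every $v$, $\sum_i s_i(v)\le2$.*

*Proof.* An additional vote for another player cannot make $i$ more likely to be accused. It therefore suffices to prove the bound with $i$'s ballot deleted.

Suppose that $t\ge2$ players lead in $v$. After one deletion, at least $t-1$ of them still lead, and nobody else does. The sum is at most $t/(t-1)\le2$.

Otherwise there is a unique leader, who contributes at most $1$. Let $u$ players trail it by exactly one vote. Only these players can also contribute, and each contributes at most $1/(u+1)$. ∎

Fix a non-chameleon strategy. In the *reference play*, all $N$ players know $w$ and follow this strategy. Write $r=(r_1,\dots,r_N)$ and $X_i=(w,r_1,\dots,r_{i-1})$. An independent mask $E$ blanks each entry of $r$ independently with probability $\varepsilon'$. Let $Y_i$ be the first $i-1$ entries after masking, and define
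$$z_i=H(r_i\mid Y_i)-H(r_i\mid X_i).$$

**Lemma 2 (Imitation).** *Suppose that the chameleon in seat $i$ observes $Y_i$, samples its response from the reference law of $r_i$ given $Y_i$, and votes for the next seat. Its probability of being accused, averaged over $i$, is at most $\Gamma\big(\frac1N\sum_iz_i\big)$.*

*Proof.* In the reference play and in the play with $c=i$, the triple $(X_i,Y_i,r_i)$ has the respective laws
$$P(x,y,t)=P(x,y)P(t\mid x),\qquad \tilde P(x,y,t)=P(x,y)P(t\mid y).$$
Hence $KL(P\|\tilde P)=z_i$.

Let $\sigma(x,t)=\mathbb E[s_i(v)\mid X_i=x,r_i=t]$ in the reference play, and set $\sigma=1$ on pairs of reference probability zero. In both plays, $r_i$ is generated from $X_i$ using only player $i$'s misses and coins. Given a pair $(x,t)$ that is possible in both, the other players' ballots therefore have the same law. So the chameleon is accused with probability at most $\alpha_i=\mathbb E_{\tilde P}\sigma$. The numbers $\kappa_i=\mathbb E_P\sigma$ sum to at most $2$ by Lemma 1.

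By Jensen's inequality and Cauchy–Schwarz,
$$e^{-z_i/2}\le\sum\sqrt{P\tilde P}\le\sqrt{\alpha_i\kappa_i}+\sqrt{(1-\alpha_i)(1-\kappa_i)} .$$
Write $\alpha_i=\sin^2\phi$ and $\kappa_i=\sin^2\psi$ with $\phi,\psi\in[0,\pi/2]$. The right side is $\cos(\phi-\psi)$. Since $\sin\phi\le\sin\psi+|\sin(\phi-\psi)|$, we obtain
$$\sqrt{\alpha_i}\le\sqrt{\kappa_i}+\sqrt{1-e^{-z_i}} .$$
Minkowski's inequality for the average over $i$, followed by concavity of $1-e^{-z}$, gives the claim. ∎

**Proof of Proposition 1.** A pretending chameleon draws a uniform pair of distinct words $w',g$. It acts as a non-chameleon with secret $w'$, and it guesses $g$. Given $w'=w$, the play is the reference play and is independent of $c$. Thus the probability that $w'=w$ and the chameleon is accused is $1/(NK)$. Every other win for the non-chameleons requires $w\notin\{w',g\}$. This proves (2).

For (3), the chameleon imitates with $\varepsilon'=0$ if it heard all earlier responses, and it pretends otherwise. Its misses are independent of the other players' randomness. For $\varepsilon'=0$ we have $\sum_iz_i=I(w;r)\le\ln K$, so the first case contributes at most $\Gamma(\ln K/N)$. The second contributes at most $\mu(1-2/K)+1/(NK)$. ∎

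**Proof of Proposition 2.** Take $\varepsilon'=\varepsilon$. By the chain rule,
$$\sum_iH(r_i\mid X_i)=H(r\mid w)\ge H(r)-\ln K,$$
$$H(r)\ge H(Y_{N+1}\mid E)=(1-\varepsilon)\sum_iH(r_i\mid Y_i).$$
Therefore
$$\sum_iz_i\le\ln K+\varepsilon\sum_iH(r_i\mid Y_i)\le\ln K+\varepsilon N\ln M,$$
and Lemma 2 applies. ∎

**Proof of Proposition 3.** Take $\varepsilon'=\varepsilon$. The responses are independent given $w$, so $z_i=I(w;r_i\mid Y_i)$. The chain rule gives $(1-\varepsilon)\sum_iz_i=I(w;Y_{N+1})\le\ln K$. Apply Lemma 2. ∎

### A.2 Two Lemmas for the Achievability Results

**Lemma 3 (Masking).** *Let $p_i$, $i\in U$, be independent, each uniform on an affine subspace of $\mathbb F_Q^d$ of dimension at least $d-1$. Let $T_1,\dots,T_J\subseteq U$ each have at least $m$ elements. Let $\xi_j$ be uniform on $\{0,\dots,h-1\}$ and $u_{ij}$ uniform on $\mathbb F_Q^d$, all independently. Set*
$$y_j=\xi_j+\sum_{i\in T_j}\langle u_{ij},p_i\rangle .$$
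*The total variation distance between the law of $y$ given $u$ and the uniform law has expectation at most $\big((Q/h)^JQ^{-(d-1)m}\big)^{1/2}$.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$, and let $\varphi(x)=\mathbb E\chi(x\xi_1)$. By Cauchy–Schwarz and Parseval, the squared distance for fixed $u$ is at most
$$\sum_{t\in\mathbb F_Q^J\setminus\{0\}}\ \prod_j|\varphi(t_j)|^2\prod_{i\in U}\big|\mathbb E\chi(\langle f_i,p_i\rangle)\big|^2,\qquad f_i=\sum_{j:\,i\in T_j}t_ju_{ij}.$$
Fix $t$ and an index $j$ with $t_j\ne0$. The vectors $f_i$, $i\in T_j$, are independent and uniform. The factor for $i$ vanishes unless $f_i$ annihilates the direction space of $p_i$, which has probability at most $Q^{-(d-1)}$. So the product over $i$ has expectation at most $Q^{-(d-1)m}$.

Parseval also gives $\sum_x|\varphi(x)|^2=Q/h$. Sum over $t$ and apply Jensen's inequality. ∎

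We analyze the checks with random public vectors. The error supplied by Lemma 3, averaged over the chameleon's seat and the misses, does not depend on the chameleon's strategy. We can therefore fix the vectors of each check so that this error is at most its expectation.

**Lemma 4 (Hearing).** *Let $\varepsilon\le1/2$ and $\gamma=\varepsilon N\to\infty$, and fix $q$ and $\delta$. Then $\ell=o(n)$ and $n=o(N)$. The following hold with probability $1-o(1)$, uniformly in $c$.*

1. *Every non-chameleon hears at least $q$ of the first $\ell$ seats of a window whenever those seats precede it. It misses at most $12(\ln N)^2$ seats of each earlier window.*
2. *For every window $D$ entirely before $c$ and every $q+1$ non-chameleons seated after $D$, at least $(1-\delta)(1-\varepsilon)^{q+1}\varepsilon n$ seats of $D$ are missed by $c$ and heard by all these players.*

*Proof.* We have $n/N\le\lambda/\gamma+1/N\to0$. If $\gamma\le N^{1/4}$, then $n\ge N^{3/4}$. Otherwise $n\ge\lambda\ge(\ln N)^2/16$. In both cases $\ell=o(n)$.

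A player hears fewer than $\ell/4$ of $\ell$ given seats with probability at most $e^{-\ell/8}\le N^{-3}$. Its number of misses in a window has mean at most $2(\ln N)^2$, so it exceeds $12(\ln N)^2$ with probability at most $2^{-12(\ln N)^2}$. A union bound proves item 1.

For item 2, first let $\gamma>N^{1/4}$. Each count is binomial with mean $(1-\varepsilon)^{q+1}\varepsilon n=\Omega((\ln N)^2)$. Chernoff's bound and a union bound over at most $N^{q+2}$ choices suffice.

Now let $\gamma\le N^{1/4}$. There are at most $\gamma$ windows. So the chameleon misses at least $(1-\delta/2)\varepsilon n$ seats of each earlier window, except with probability at most $\gamma e^{-\delta^2\lambda/8}=o(1)$. The probability that some other player shares three misses with it is at most $N(N\varepsilon^2)^3\le N^{-1/2}$. Outside these events, every count is at least $(1-\delta/2)\varepsilon n-2(q+1)$. This exceeds $(1-\delta)\varepsilon n$ for large $N$. ∎

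The event in Lemma 4 concerns only what players hear before their turns. It is independent of whether judges seated before $c$ hear $c$.

### A.3 Achievability Results

**Proof of Proposition 4.** With probability $1-o(1)$, we have $c>n+\ell$ and the event of Lemma 4 holds. Condition on such an outcome of $c$ and of all misses, except for whether the judges hear $c$. Nobody objects to a non-chameleon.

By item 2, every $y_j$ with $j\ne c$ contains a pad $p_{ij}$ whose announcement the chameleon missed. This pad occurs in no other sum. Hence everything the chameleon hears, together with all pads $p_{ic}$, is independent of $w$.

The chameleon's guess $g$ matters only if it is accused, so we may assume that $g$ is chosen before the vote. Put $w'=y_c-\sum_{i\in S_c}p_{ic}$. The pair $(w',g)$ is independent of $w$, so $w\notin\{w',g\}$ with probability at least $1-2/K$.

In that case, every named judge who hears $c$ objects. The $q$ judges hear $c$ independently of all these choices. The winning probability is thus at least
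$$(1-2/K)\Pr(\mathrm{Bin}(q,1/2)\ge3)-o(1),$$
with an error term independent of $K$. The constant $q$ is arbitrary. ∎

**Proof of Proposition 5.** Nobody objects to a non-chameleon. Let $c\le L$. Since $L\to\infty$, with probability $1-o(1)$ the number $J$ of earlier responses that the chameleon hears is at most $(1-\varepsilon)L/(1-\delta)$. Then
$$\left(\frac Q{Q-1}\right)^J\le e^{J/(Q-1)}\le Q^{(1-\delta)k}.$$

Condition on the misses, $b_0$, $u_c$, and $\langle u_c,a\rangle$. Apply Lemma 3 with the single pad $a$ and $h=Q-1$. The heard responses are within expected distance $Q^{(1-\delta k)/2}=o(1)$ of uniform.

If they are replaced by independent uniform symbols, the pair $(y_c,\langle u_c,a\rangle)$ becomes independent of $b_0$. The implied $\xi_c$ is then uniform. In the actual game it therefore equals $Q-1$ with probability at least $1/Q-o(1)$.

At least three players hear $c$ with probability $1-o(1)$. The seats $c\le L$ thus contribute at least
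$$\frac LN\left(\frac1Q-o(1)\right)=\left((1-\delta)^3\Big(1-\frac1Q\Big)-o(1)\right)\frac{\ln K}{(1-\varepsilon)N}.$$
Take $\delta$ small and $Q$ large. ∎

***Combining checks.*** If $c\le L$, the second check involves only non-chameleons. The digit check then produces no objection, and the window check produces one with probability $o(1)$ by Lemma 4. So the contribution above is preserved.

If $c>L$, the open check produces no objection. Its responses are independent of $b_1,\dots,b_Q$ and of the randomness in the second check, so they act only as extra coins for the chameleon. The contributions of the two checks therefore add. In the next two proofs, we analyze the second check alone.

**Proof of Proposition 6.** A non-chameleon's equation always holds. Let $G_c$ be the event that the chameleon misses a seat before its block, and that the first such seat $i^*$ is heard by every player who precedes $c$ in that block. Fewer than $N/Q$ players precede $c$ in its block, so
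$$\Pr(G_c)\ge1-(1-\varepsilon)^{c-1}-2\varepsilon N/Q .$$

Condition on any pattern of misses in $G_c$. Each earlier $y_j$ that involves $b_{\beta(c)}$ contains its own pad $p_{i^*j}$, which the chameleon missed. Thus $b_{\beta(c)}$ is independent of the chameleon's view at its turn together with the pads $p_{ic}$. The chameleon's equation fails with probability $1-1/Q$.

Given the chameleon's misses, $G_c$ only requires certain responses to be heard. Conditionally on $G_c$, each other player therefore hears everything independently with probability at least $(1-\varepsilon)^N=\Omega(1)$. At least three do so with probability $1-o(1)$. The chameleon is accused with probability at least
$$(1-1/Q-o(1))(\mu-2\varepsilon N/Q).$$

Since $\varepsilon N$ is bounded, $\mu\ge(1-\varepsilon)^N\varepsilon(N-1)/2=\Omega(\varepsilon N)$. The bound is therefore $(1-O(1/Q)-o(1))\mu$. Finally, in terms of the original number of players,
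$$\frac{N-L}{N}\,\mu(N-L,\varepsilon)\ge\mu(N,\varepsilon)-\varepsilon L=(1-o(1))\mu(N,\varepsilon).$$
Take $Q$ large and $\delta$ small, and add the contribution of the open check. ∎

**Proof of Proposition 7.** Let $c$ be a tested seat. Condition on what each player misses before its turn, and assume the event of Lemma 4. All non-chameleons can then follow their instructions, and nobody objects to them.

Let $U$ be the set of seats in earlier windows that the chameleon missed. Condition further on $b_1$, on the pads outside $U$, on the vectors $u_{ic}$, and on the values $\langle u_{ic},p_i\rangle$. The pads in $U$ remain independent and uniform on affine subspaces of dimension at least $d-1$.

For each window $D$ before $c$, consider the tested players of the next window who precede $c$. There are at most $n'$ of them. Up to a shift determined by the conditioning and the public vectors, their symbols have the form in Lemma 3, with
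$$T_j=S_j\cap U,\qquad m=(1-\delta)(1-\varepsilon)^{q+1}\varepsilon n .$$
For large $N$ we have $(d-1)\ln Q\ge(1-\delta)^2\ln M$. The choice of $n'$ then gives
$$\theta^{-n'}Q^{-(d-1)m}\le\exp\!\big(-\delta(1-\delta)^3(1-\varepsilon)^{q+1}n\rho\big)\le N^{-4},$$
where the last step uses $n\rho\ge\lambda\ln M\ge(\ln N)^3$.

Different windows use disjoint pads. Hence all symbols $y_j$ with $j<c$ are jointly within expected distance $1/N$ of uniform.

Replace these symbols by independent uniform ones. The chameleon's view and all values $\langle u_{ic},p_i\rangle$ are then jointly independent of $b_1$. Whatever set $S_c$ it announces, the implied $\xi_c$ is uniform, and it is invalid with probability $1-\theta$. The named judges hear $c$ independently of this.

The tested seats form a fraction $(1-o(1))n'/n$ of all seats. The chameleon is therefore accused with probability at least
$$(1-o(1))\,\frac{n'}n\,(1-\theta)\,\Pr(\mathrm{Bin}(q,1-\varepsilon)\ge3).\tag{4}$$

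It remains to choose the constants. Let $\rho\to\rho_0$. If $\rho_0<\infty$, then $\varepsilon\to0$, and both $(1-\varepsilon)^{q+1}$ and the last factor of (4) tend to $1$.

- If $\rho_0=0$, take $h=Q-1$. Then $(1-\theta)/\ln(1/\theta)\ge1-1/Q$. Since $n\rho\to\infty$, (4) is at least $\big((1-\delta)^4(1-1/Q)-o(1)\big)\rho$. Also $\rho\ge1-M^{-\varepsilon}$.
- If $0<\rho_0<\infty$, take $h=\lfloor Qe^{-(1-\delta)^4\rho_0}\rfloor+1$, which is less than $Q$ for large $Q$. Eventually $n'=n-\ell$, and (4) is at least $1-e^{-(1-\delta)^4\rho_0}-1/Q-o(1)$.
- If $\rho_0=\infty$, take $h=1$. Eventually $n'=n-\ell$, and (4) is at least $(1-1/Q)\Pr(\mathrm{Bin}(q,1/2)\ge3)-o(1)$.

In each case, small $\delta$ and large $Q$ and $q$ make (4) at least $(1-\eta-o(1))(1-M^{-\varepsilon})$. Multiply by $1-L/N=1-o(1)$ and add the contribution of the open check. ∎

### A.4 The Main Theorems

**Proof of Theorem 1.** Since $K\to\infty$, we have $1/N=o(\ln K/N)$. Hence $\Gamma(z)\le(1+o(1))t$ whenever $t\ge\max\{1-e^{-z},\ln K/N\}$. The upper bounds follow from (3) and Propositions 2 and 3, using
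$$1-K^{-1/N}M^{-\varepsilon}\le\ln K/N+1-M^{-\varepsilon}.$$

For the lower bounds, it suffices to show that every subsequence has a further subsequence on which they hold. Part (c) follows from Proposition 5. Part (b) follows from Proposition 7 on a subsequence where $\varepsilon\ln M$ converges in $[0,\infty]$. For part (a), pass to a subsequence where $\varepsilon N$ is bounded or tends to infinity. Proposition 6 covers the first case. In the second, $\mu\to1$, and Proposition 4 gives $V\to1$. ∎

**Proof of Theorem 2.** If $\varepsilon N\to\infty$, combine Proposition 4 with (2). For fixed $K$, (3) reads $V\le\mu(1-2/K)+o(1)$. On any subsequence where $\varepsilon N$ is bounded, $\mu\le1-(1-\varepsilon)^N$ stays away from $1$, so $V$ does not tend to $1-2/K$. If $\varepsilon N\to0$, then $\mu\to0$ and $V\to0$. ∎
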